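# How sparse can a ground-state filter be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum random power method of Ko, Park and Choi relies on a sparse matrix that has a relative spectral gap of order one and has the desired ground state as an extremal eigenvector. We determine when such a matrix exists in a given basis. For every state $\psi$ and every $s$ above an absolute constant, we find, up to universal factors, the largest relative gap $g$ of an $s$-sparse Hermitian matrix with ground state $\psi$. We also prove $gV\le(2+\frac12\ln(s+1))^2$, where $V$ is the variance of $\ln|\psi_x|^2$ under the Born distribution. The coefficient $\frac12$ is optimal.

We then consider finite-range stoquastic lattice Hamiltonians on $n$ qubits, under an energy condition that excludes locally flat low-energy states. Without assuming a spectral gap, we show that every state having constant overlap with a nonnegative ground state has $V=\Omega(n)$. Hence $g=O((\ln s)^2/n)$, and a constant relative gap requires $s=e^{\Omega(\sqrt n)}$. For a unique gapped ground state and $s\ge n^4$, the order $\min\{1,(\ln s)^2/n\}$ is attained with overlap $1-o(1)$. The energy condition holds for the transverse-field Ising chain in both standard bases, the non-ferromagnetic XXZ chain and the repulsive Hubbard chain.

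## I. Introduction

Many ground-state methods replace a Hamiltonian $H$ by a filter $p(H)$ with the same eigenvectors and a larger relative gap. Filters underlie both area-law proofs [2] and quantum state preparation [3].

The quantum random power method [1] asks more of its filter. It samples individual entries of $p(H)$, and its stated iteration count in dimension $N$ is proportional to $Ns^2$ when $p(H)$ is $s$-sparse. The filter is chosen to have bounded norm and a gap of order one. From computations on small systems, the authors suggest that $s$ is polynomial in the number of qubits for the XXZ and Hubbard chains, and for the transverse-field Ising model (TFIM) after a Hadamard transform.

Suppose that one could choose any matrix at all, whether or not it is a function of $H$. Which states are ground states of matrices that are both sparse and gapped?

The answer depends only on the moduli of the amplitudes. States whose nonzero amplitudes have equal moduli need only constant sparsity, whatever their phases and entanglement. Ground states of the three models above need sparsity $e^{\Omega(\sqrt n)}$.

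### Contribution

- For every state and every $s\ge s_0$, we express the optimal relative gap through the sorted amplitudes, up to universal factors (Theorem 4). A matrix that is stoquastic up to a diagonal unitary achieves it. Signs and phases therefore gain at most a constant factor.

- We prove an inequality between gap, sparsity and the variance of the log-probabilities, with the best leading constant (Theorem 5). It needs only a bound on absolute row sums, so it also applies to dense matrices whose entries are importance-sampled.

- For stoquastic lattice Hamiltonians satisfying the energy condition, we prove that ground-state log-probabilities spread over a range of order at least $\sqrt n$ (Theorem 6). This holds in every fixed dimension and includes gapless models.

- For the three models of [1], in the parameter ranges of Proposition 8, no $\mathrm{poly}(n)$-sparse filter has a constant relative gap. For the paramagnetic TFIM, the sparsity needed for constant gap and high fidelity is $e^{\Theta(\sqrt n)}$.

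### Comparison to existing results

The closest idea is entanglement spread [5]. Anshu, Harrow and Soleimanifar [4] show that widely spread Schmidt coefficients make a bipartite state costly to test by communication. They deduce upper bounds on the spread of gapped ground states. Here amplitudes take the place of Schmidt coefficients and $\ln s$ takes the place of communication. We need the dependence on the gap, and we need lower bounds on the spread for interacting models.

Reeb and Wolf [6] proved $V<\frac14\ln^2(N-1)+1$ for distributions on $N$ points. Theorem 5 recovers the leading term at $s=N-1$, $g=1$, and replaces dimension by sparsity in general. Salez [7] used Poincaré inequalities and the logarithm of the degree to control the same variance for heat kernels of Markov chains.

The fastest mixing Markov chain problem [8] optimizes a gap on a fixed graph. Its Cheeger-type estimates [9, 10] lose a square and a logarithm. We optimize over the graph as well, allow arbitrary complex entries, and lose only a constant. The obstructions to Hamiltonian sparsification in [11] concern the interaction graph of the qubits, which is a different constraint from row sparsity.

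Atas and Bogomolny [12] established multifractality of ground states in special spin chains and conjectured that it is generic. The slope of the Rényi entropy at index one is $-V/2$, so Theorem 6 proves an extensive slope for a general class of models. This supports their conjecture but does not settle it, since they take $n\to\infty$ at a fixed index.

| Question | Earlier work | This paper |
|---|---|---|
| Best gap for a prescribed distribution | Cheeger-type bounds on a fixed graph [9, 10] | Constant-factor formula over all $s$-sparse matrices |
| Largest possible $V$ | $\frac14\ln^2N$ to leading order [6] | $\frac1{4g}\ln^2s$ to leading order |
| Constant-gap filters for the models of [1] | $s=\mathrm{poly}(n)$, suggested numerically | $s=e^{\Omega(\sqrt n)}$ |

### Organization

Section II sets up the problem. Section III gives the construction and states the main theorems. Section IV treats sparsified Chebyshev filters, and Section V treats the model Hamiltonians. The longer proofs are in the appendices.

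## II. Preliminaries

The basis is fixed throughout. A Hermitian matrix is *$s$-sparse* if each row has at most $s$ nonzero off-diagonal entries. For a unit vector $\psi$, put
$$\rho_x=|\psi_x|^2,\qquad S_x=-\ln\rho_x,\qquad V(\psi)=\operatorname{Var}_\rho S ,$$
with $S$ defined on the support of $\psi$. We write $f\psi$ for the entrywise product. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1.** A *parent* of $\psi$ with relative gap $g$ is a matrix $A$ with $A\psi=0$ and $g(I-|\psi\rangle\langle\psi|)\le A\le I$. Let $g_s(\psi)$ be the largest $g\le1$ attained by an $s$-sparse parent.

Any nonscalar Hermitian matrix with extremal eigenvector $\psi$ becomes a parent after an affine rescaling. This preserves sparsity, and $g$ is the gap divided by the spectral width.

**Problem 1.** Determine $g_s(\psi)$, in general and for ground states of lattice Hamiltonians.

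Our upper bounds on $g$ use only
$$0\le A\le I,\qquad A\psi=0,\qquad \langle f\psi|A|f\psi\rangle\ge g\operatorname{Var}_\rho f\quad\text{for all real }f. \tag{1}$$
This allows some degeneracy. Suppose that $0\le A\le I$ and that $\psi$ belongs to an orthonormal basis of $\ker A$ whose members have disjoint supports. Then $f\psi$ is orthogonal to the other members, so (1) holds with $g$ the least nonzero eigenvalue of $A$.

### A. The amplitude profile

Suppose the support of $\psi$ has $N\ge2$ points, labelled so that $\rho_1\ge\dots\ge\rho_N>0$. Set $\rho_k=0$ for $k>N$, and define
$$F(k)=\rho_1+\dots+\rho_k,\qquad b(k)=F((s+1)k)-F(k).$$
In a graph of degree $s$, the outer boundary of $[k]=\{1,\dots,k\}$ has mass at most $b(k)$.

An *$s$-chain* is a sequence of integers $1\le k_1<\dots<k_m<N$, with $m\ge1$, such that $k_{j+1}\ge(s+1)k_j$. Define
$$B_s(\psi)=\max_{s\text{-chains}}\;F(k_1)\,\bigl(1-F(k_m)\bigr)\sum_{j=1}^m\frac1{b(k_j)}. \tag{2}$$
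The sum can be read as the resistance of $m$ bottlenecks in series. The one-term chain $k_1=N-1$ shows that $B_s\ge\frac12$.

### B. Lattice Hamiltonians and filters

Place $n$ qubits on a finite subset of $\mathbb Z^d$. A *stoquastic lattice Hamiltonian* is
$$H=W-\sum_e t_e(\sigma_e+\sigma_e^\dagger),\qquad \sigma_e=|\beta_e\rangle\langle\alpha_e|,\quad t_e>0. \tag{3}$$
Here $W$ is a sum of diagonal terms, and the *move* $e$ exchanges two distinct bit patterns $\alpha_e,\beta_e$ on a set of qubits. Each term has norm and diameter at most $K$, and each qubit meets at most $K$ terms.

Let $E_0$ be the ground energy. By the Perron–Frobenius theorem, the ground space has a basis of nonnegative vectors with disjoint supports. The Laplacian of the moves is
$$L=\sum_e t_e\bigl(|\alpha_e\rangle-|\beta_e\rangle\bigr)\bigl(\langle\alpha_e|-\langle\beta_e|\bigr).$$

**Definition 2.** $H$ is *non-flat* with constant $\eta>0$ if $H+L\ge E_0+\eta n$.

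This says that no state has both near-minimal energy density and amplitudes that are nearly invariant under the moves. Some such condition is needed: at a Rokhsar–Kivelson point [13], $H=L$ and the uniform superposition is a ground state.

A *filter* is a matrix $p(H)$, with $p$ any real function, such that $p(E_0)$ is strictly below, or strictly above, every $p(E)$ with $E\ne E_0$ in the spectrum. Its relative gap is
$$\min_{E\ne E_0}|p(E)-p(E_0)|\Big/\max_E|p(E)-p(E_0)|.$$

## III. Algorithm description

The following construction takes $\psi$ as input and returns a nearly optimal parent. It uses expanders [14]: there are constants $d_0,C$ such that every finite set carries a graph of degree at most $d_0$ with
$$\sum_x(f_x-\bar f)^2\le C\sum_{\text{edges }xy}(f_x-f_y)^2,$$
where $\bar f$ is the uniform average.

**Algorithm 1 (sparse parent).**

1. Put $r=\lfloor\log_2s\rfloor-2$. Form the shells $\Sigma_i=\{2^i,\dots,2^{i+1}-1\}$ for $i\ge0$. Set $w_0=F(3)$ and $w_i=\rho(\Sigma_{i+1})$ for $i\ge1$.

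2. Group the indices into blocks $\{\ell r,\dots,\ell r+r-1\}$, $\ell\ge0$. Let $\omega_\ell$ be the total $w$-weight of block $\ell$, and keep the blocks with $\omega_\ell>0$.

3. Define a symmetric array $\Phi$. Within block $\ell$, set $\Phi_{ij}=w_iw_j/\omega_\ell$. Between consecutive blocks, let $\Phi$ be a maximum bipartite flow along pairs with $|i-j|\le r$, where index $i$ has capacity $w_i$. All other entries are zero.

4. Form conductances $Q_{xy}$ on $[N]$ by adding three kinds of edges:
   - (a) Join each $x\ge2$ to $\lfloor x/2\rfloor$ with conductance $\rho_x$.
   - (b) If $w_i>0$, put an expander on $\Sigma_i$ with conductance $\rho_{2^{i+1}}$ per edge.
   - (c) If $i<j$ and $\Phi_{ij}>0$, join each $x\in\Sigma_j$ to $\lfloor x/2^{j-i}\rfloor$ with conductance $2^{-j}\Phi_{ij}$.

5. With $|v_{xy}\rangle=|x\rangle/\bar\psi_x-|y\rangle/\bar\psi_y$, output
$$A=\frac1{2(d_0+12)}\sum_{x<y}Q_{xy}|v_{xy}\rangle\langle v_{xy}|,$$
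extended by the identity outside the support of $\psi$.

### Rigorous guarantee

For lattice models, the results combine as follows.

**Theorem 3 (consequence of Theorems 5 and 6 and Proposition 7).** Fix $d,K,\eta$ and $\gamma\in(0,1]$. Let $H$ be a non-flat stoquastic lattice Hamiltonian with a nonnegative ground state $\psi$. For all sufficiently large $n$ and all $s\ge2$:

1. Every unit vector $\varphi$ with $|\langle\varphi|\psi\rangle|\ge\gamma$ satisfies $g_s(\varphi)\le C(\ln s)^2/n$.
2. Every $s$-sparse filter has relative gap at most $C(\ln s)^2/n$, even if $E_0$ is degenerate.
3. Suppose also that the ground state is unique, that the gap of $H$ is at least a fixed $\Delta>0$, and that $s\ge n^4$. Then some $\varphi$ with $|\langle\varphi|\psi\rangle|=1-o(1)$ satisfies $g_s(\varphi)\ge c\min\{1,(\ln s)^2/n\}$.

The constants depend only on the fixed parameters. Part 1 covers truncated and noisy filters, as long as their extremal eigenvector keeps a constant overlap with $\psi$. Part 2 uses the observation following (1), with a vector from the Perron–Frobenius basis.

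### The optimal gap of an arbitrary state

**Theorem 4.** There are absolute constants $c>0$ and $s_0$ such that, for every $s\ge s_0$ and every state $\psi$ with at least two nonzero amplitudes,
$$\frac c{B_s(\psi)}\le g_s(\psi)\le\frac{20}{B_s(\psi)}.$$
Algorithm 1 attains the lower bound.

The proof is in Appendix A. If the nonzero amplitudes have equal moduli, then $B_s=O(1)$. For
$$\psi_q=\frac1{\sqrt2}\Bigl(|0\rangle+\frac1{\sqrt q}\sum_{i=1}^q|i\rangle\Bigr),$$
formula (2) gives $g_s(\psi_q)=\Theta(s/q)$ when $s_0\le s\le q$.

### A sharp inequality between gap and sparsity

**Theorem 5.** Suppose (1) holds, and let $\kappa=\max_x\sum_y|(I-2A)_{xy}|$. Then
$$gV(\psi)\le(2+\ln\kappa)^2 .$$
In particular, if $A$ is $s$-sparse, then $gV(\psi)\le\bigl(2+\frac12\ln(s+1)\bigr)^2$.

The proof is in Appendix B. To see that $\frac12$ is optimal, take $\psi_q^{\otimes m}$ and average the $m$ projectors $I-|\psi_q\rangle\langle\psi_q|$ acting on the separate factors. This parent has
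$$s=mq,\qquad g=1/m,\qquad V=\tfrac m4\ln^2q .$$
The inequality is therefore asymptotically tight whenever $q\to\infty$ and $\ln m=o(\ln q)$.

### The spread of ground-state amplitudes

**Theorem 6.** Fix $d,K,\eta$. Let $\psi$ be a nonnegative ground state of a non-flat stoquastic lattice Hamiltonian.

1. For every $\delta>0$ there is $c>0$ such that, for all sufficiently large $n$, every interval $\mathcal I$ of length $c\sqrt n$ satisfies $\rho(S\in\mathcal I)\le\delta$.
2. For every $\gamma\in(0,1]$ there is $c>0$ such that, for all sufficiently large $n$, every unit vector $\varphi$ with $|\langle\varphi|\psi\rangle|\ge\gamma$ has $V(\varphi)\ge cn$.

The proof is in Appendix C. The variational principle shows that a bounded neighbourhood usually determines whether a move raises or lowers the amplitude. This yields a sum of local currents pointing towards smaller amplitudes, whose fluctuations are $O(\sqrt n)$. Concentration of $S$ in a short interval would force larger fluctuations.

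## IV. Complexity of a sparsified Chebyshev filter

**Proposition 7.** Fix $K,\Delta>0$. Let $H$ be an $n$-qubit Hamiltonian whose Pauli coefficients have absolute sum at most $\Lambda=Kn$. Suppose it has a unique ground state $\psi$ and gap at least $\Delta$. For large $n$ and $s\ge n^4$, some real combination of at most $s$ Pauli strings has a top eigenvector $\varphi$ with $|\langle\varphi|\psi\rangle|=1-o(1)$ and relative gap at least $c\min\{1,(\ln s)^2/n\}$.

*Proof.* We sample from a Chebyshev filter of the kind used in [1, 2]. The matrix $Y=I-(H-E_0-\Delta)/\Lambda$ has eigenvalue $1+\Delta/\Lambda$ on $\psi$, and its other eigenvalues lie in $[-1,1]$. Its Pauli coefficients have absolute sum at most $3$. Take
$$\ell=\Bigl\lfloor\min\bigl\{\sqrt{\Lambda/\Delta},\ \tfrac1{32}\ln s\bigr\}\Bigr\rfloor .$$
For $y\ge0$ we have $1+\ell^2y\le T_\ell(1+y)\le\cosh(\ell\sqrt{2y})$. Thus $T_\ell(Y)$ has norm below $3$ and top gap at least $\ell^2\Delta/\Lambda$. By the Chebyshev recursion, its Pauli coefficients have absolute sum at most $7^\ell\le s^{1/16}$.

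Draw $s$ Pauli strings independently, with probabilities proportional to the absolute coefficients, and form the unbiased average. The matrix Hoeffding inequality [15] states that an average of $s$ independent centred Hermitian $2^n\times2^n$ matrices of norm at most $a$ exceeds $u$ in norm with probability at most $2^{n+1}e^{-su^2/(8a^2)}$.

Some sample therefore has error at most $Cs^{1/16}\sqrt{n/s}=O(n^{-5/4})$, which is negligible compared with the gap. Weyl's inequality and the Davis–Kahan theorem finish the proof. ∎

A combination of $s$ Pauli strings is $s$-sparse, so this proves Theorem 3(3).

## V. The model Hamiltonians

We use the open chains and sign conventions of [1].

**Proposition 8.** Fix the couplings in the ranges below. After conjugation by a diagonal sign matrix, each Hamiltonian has the form (3) and is non-flat, with $\eta$ independent of the chain length once that length is large.

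1. The TFIM, $J\sum Z_jZ_{j+1}+D\sum X_j$, for $J,D>0$.
2. Its Hadamard transform, $J\sum X_jX_{j+1}+D\sum Z_j$, for $J,D>0$.
3. The XXZ chain, $J\sum(X_jX_{j+1}+Y_jY_{j+1})-D\sum Z_jZ_{j+1}$, for $J>0$ and $D<J$.
4. The Hubbard chain in the occupation basis, with hopping $t>0$ and interaction $U\ge0$.

The proof is in Appendix D. These ranges contain all couplings used in the convergence experiments of [1].

Diagonal signs do not affect sparsity. By Theorem 3, every filter with constant relative gap for these models has $s=e^{\Omega(\sqrt n)}$, whatever its degree. A $\mathrm{poly}(n)$-sparse filter has relative gap $O((\ln n)^2/n)$. In particular, the scalings $s=O(n^{10})$ and $s=O(n^{15})$ suggested in [1] for the Hubbard and XXZ chains cannot hold for constant-gap filters.

For $D>J$, the TFIM has a unique ground state and gap at least $2(D-J)$ [16]. Theorem 3(3) then shows that $e^{\Theta(\sqrt n)}$ is the optimal sparsity in both bases.

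## VI. Conclusion

Up to universal factors, the best gap of a sparse parent is determined by the sorted amplitudes of its ground state. For non-flat stoquastic lattice models, the spread of these amplitudes forces sparsity $e^{\Omega(\sqrt n)}$ at constant relative gap.

This bounds the parameter $s$ in [1]. It is not a lower bound on the running time of every sampling method. Since $e^{O(\sqrt n)}=N^{o(1)}$ for $N=2^n$, it also leaves room for an iteration count $N^{1+o(1)}$.

Two questions remain open. Does the TFIM lower bound hold in every product basis? Does sparsity $e^{O(\sqrt n)}$ suffice for the gapless XXZ and Hubbard chains?

## VII. Appendices

### A. The proof of Theorem 4

**Upper bound.** Let $A$ be $s$-sparse and satisfy (1), with $s\ge3$. Write $\psi_T$ for the restriction of $\psi$ to $T$, and put $G(k,l)=\langle\psi_{[k]}|A|\psi_{[l]}\rangle$.

For $k\le l$, let $T$ be the set of indices outside $[l]$ that are coupled to $[k]$. Then $|T|\le sk$, and $A\psi=0$ gives $G(k,l)=-\langle\psi_{[k]}|A|\psi_T\rangle$. Cauchy–Schwarz for $A$, together with $A\le I$, yields
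$$|G(k,l)|^2\le G(k,k)\bigl(F(l+sk)-F(l)\bigr).$$
Taking $l=k$ first, we obtain
$$G(k,k)\le b(k),\qquad |G(k,l)|^2\le b(k)\bigl(F(l+sk)-F(l)\bigr). \tag{4}$$

Fix an $s$-chain, and put
$$\delta_j=1/b(k_j),\qquad R=\sum_j\delta_j,\qquad P=F(k_1)\bigl(1-F(k_m)\bigr).$$
We must show $gPR\le20$. If $\delta_m\ge R/2$, apply (1) to the indicator of $[k_m]$. This gives $gP\le b(k_m)$, so $gPR\le2$.

Otherwise, let $R'=\sum_{j<m}\delta_j>R/2$ and $f=\sum_{j<m}\delta_j\mathbf 1_{[2k_j]}$. This function equals $R'$ on $[k_1]$ and vanishes beyond $k_m$. Hence $\operatorname{Var}_\rho f\ge PR'^2$.

Monotonicity of $\rho$ gives $b(2k)\le2b(k)$ and $\rho_{2k}\le b(k)/k$. For $i\le j$ it follows that
$$F(2k_j+2sk_i)-F(2k_j)\le2b(k_j)\min\{1,sk_i/k_j\}\le2b(k_j)\min\{1,4^{1-(j-i)}\}.$$
By (4),
$$\langle f\psi|A|f\psi\rangle\le2\sum_{i,j<m}\sqrt{\delta_i\delta_j}\,\min\{1,2^{1-|i-j|}\}\le10R'.$$
Thus $gPR'\le10$, as required.

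**Lower bound.** We analyse Algorithm 1, with $s_0\ge65$ sufficiently large. If $w_i>0$, then $\Sigma_i\subset[N]$ and $w_i\le3\cdot2^i\rho_x$ for each $x\in\Sigma_i$. Also $\sum_jw_j=1$ and $\sum_j\Phi_{ij}\le3w_i$.

Each vertex has degree at most $3+d_0+r+2^{r+1}\le s$. The three kinds of edges contribute at most $3\rho_x$, $d_0\rho_x$ and $9\rho_x$ to $\sum_yQ_{xy}$. Since $\langle v_{xy}|f\psi\rangle=f_x-f_y$, we get $A\psi=0$ and $0\le A\le I$. It remains to show, for real $f$, that
$$\operatorname{Var}_\rho f\le CB_s\,\mathcal E,\qquad \mathcal E:=\sum_{x<y}Q_{xy}(f_x-f_y)^2. \tag{5}$$

*Reduction to shells.* For $w_i>0$, let $\mu_i$ be the uniform average of $f$ on $\Sigma_i$. Then $\mu_0=f_1$, and
$$\sum_{x\in\Sigma_{i+1}}\rho_x(f_x-\mu_i)^2\le2\sum_{x\in\Sigma_{i+1}}\rho_x(f_x-f_{\lfloor x/2\rfloor})^2+4\rho_{2^{i+1}}\sum_{y\in\Sigma_i}(f_y-\mu_i)^2 .$$
Edges (a) and (b) control the right side. Therefore
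$$\operatorname{Var}_\rho f\le C\mathcal E+2\operatorname{Var}_w\mu .$$
Jensen's inequality on the edges (c) gives $\sum_{i<j}\Phi_{ij}(\mu_i-\mu_j)^2\le\mathcal E$.

*Reduction to blocks.* Let $\nu_\ell$ be the $w$-average of $\mu$ on block $\ell$. The pairs inside that block contribute exactly $\sum_iw_i(\mu_i-\nu_\ell)^2$ to the last sum. Hence
$$\operatorname{Var}_w\mu\le\mathcal E+\operatorname{Var}_\omega\nu .$$
Let $c_\ell$ be the value of the flow between blocks $\ell-1$ and $\ell$. Sum the inequality
$$(\nu_{\ell-1}-\nu_\ell)^2\le3\bigl[(\nu_{\ell-1}-\mu_i)^2+(\mu_i-\mu_j)^2+(\mu_j-\nu_\ell)^2\bigr]$$
against this flow and use the capacities. This gives $\sum_\ell c_\ell(\nu_{\ell-1}-\nu_\ell)^2\le C\mathcal E$.

The discrete Hardy inequality [17] states that, for positive weights on a path,
$$\sum_{\ell\ge1}\omega_\ell(\nu_\ell-\nu_0)^2\le4\max_{\ell'}\Bigl(\omega_{\ge\ell'}\sum_{j=1}^{\ell'}c_j^{-1}\Bigr)\sum_{\ell\ge1}c_\ell(\nu_\ell-\nu_{\ell-1})^2 .$$
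Apply it on both sides of a median of $\omega$. We obtain $\operatorname{Var}_\omega\nu\le CB'\mathcal E$, where
$$B'=\max_{1\le\ell\le\ell'}\ \omega_{<\ell}\,\omega_{\ge\ell'}\sum_{j=\ell}^{\ell'}c_j^{-1},$$
and $B'=0$ if there is only one block.

*Comparison with $B_s$.* By max-flow min-cut, $c_j$ is the least weight of a vertex cover of the bipartite graph between blocks $j-1$ and $j$. Every cover contains a window $\{t,\dots,t+r-1\}$ with $(j-1)r\le t\le jr$. Indeed, take $t-1$ to be the last uncovered index in block $j-1$, or take $t=(j-1)r$ if there is none.

Choose such a $t_j$ for a minimum cover, and put $k_j=2^{t_j+1}-1$. Then $k_j<N$, because $\omega_j>0$. Monotonicity of $\rho$ gives
$$c_j\ge F(2^rk_j)-F(k_j)\ge\frac{2^r-1}{s}\,b(k_j)\ge\frac{b(k_j)}{16}>0.$$
The definitions also give
$$\omega_{\ge\ell'}\le1-F(k_j)\ \ (j\le\ell'),\qquad \omega_{<\ell}\le F(k_j)\ \ (j>\ell),\qquad \omega_{<\ell}\le F(k_\ell)+c_\ell .$$
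The term $j=\ell$ in $B'$ is therefore at most $1+16B_s$. Since $k_{j+3}\ge4^rk_j\ge(s+1)k_j$, the other terms split into at most three $s$-chains and contribute at most $48B_s$. Thus $B'\le1+64B_s$. As $B_s\ge\frac12$, (5) follows. ∎

### B. The proof of Theorem 5

We adapt the interpolation proof of Bernstein's inequality [18] to a function bounded on a strip. Put $M=I-2A$. Then $\|M\|\le1$ and $M\psi=\psi$, so $\kappa\ge1$. Define the even entire function
$$h(z)=\sum_{x,y}M_{xy}\bar\psi_x\psi_y\cos\bigl(z(S_x-S_y)\bigr).$$
For real $z$, this is the average of the expectations of $M$ in the two unit vectors $e^{\pm izS}\psi$. Hence $|h|\le1$ on the real line, and $h(0)=1$. Expanding the square and using $A\psi=0$ gives
$$-h''(0)=4\langle S\psi|A|S\psi\rangle\ge4gV.$$
For $|\operatorname{Im}z|\le\frac12$,
$$|h(z)|\le\sum_{x,y}|M_{xy}||\psi_x\psi_y|\cosh\frac{S_x-S_y}2=\sum_{x,y}|M_{xy}|\frac{\rho_x+\rho_y}2\le\kappa .$$

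Choose $\tau$ with $\sinh(\tau/2)=\kappa$, so that $\tau\le2\ln\kappa+2$. Integrate $h(z)/(z^2\sin\tau z)$ around the rectangle with sides $\operatorname{Im}z=\pm\frac12$ and $\operatorname{Re}z=\pm(m+\frac12)\pi/\tau$, and let $m\to\infty$. The vertical contributions vanish. On the horizontal sides $|\sin\tau z|\ge\kappa$, so the sum of the residues has modulus at most
$$\frac1\pi\int_{\mathbb R}\frac{du}{u^2+1/4}=2 .$$
That sum equals
$$\frac{h''(0)}{2\tau}+\frac\tau6+\sum_{k\ne0}\frac{(-1)^k\,\tau\,h(k\pi/\tau)}{k^2\pi^2}.$$
The series has modulus at most $\tau/3$. Therefore
$$4gV\le-h''(0)\le\tau^2+4\tau\le(2\ln\kappa+4)^2 .$$
If $A$ is $s$-sparse, each row of $M$ has at most $s+1$ nonzero entries and Euclidean norm at most one. Hence $\kappa\le\sqrt{s+1}$. ∎

### C. The proof of Theorem 6

Constants here depend on $d,K$ and on any displayed subscripts. The eigenvalue equation shows that the support of $\psi$ is closed under moves.

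An *edge* is a move $e$ together with a configuration $x$ in the support that shows the pattern $\alpha_e$. Its other endpoint is $y=\sigma_ex$. Write
$$[\![G]\!]=\sum_et_e\sum_xG(e,x,y)$$
for the weighted sum over edges. Then $[\![\rho_x+\rho_y]\!]\le Cn$, and for real $f$,
$$\langle f\psi|H-E_0|f\psi\rangle=[\![\psi_x\psi_y(f_x-f_y)^2]\!],\qquad \langle f\psi|L|f\psi\rangle=[\![(f_x\psi_x-f_y\psi_y)^2]\!]. \tag{6}$$

Fix $M\ge2$. Call an edge *steep* if $\psi_y/\psi_x\notin[1/M,M]$.

**Lemma 9.** $[\![(\rho_x+\rho_y)\mathbf 1_{\rm steep}]\!]\le Cn/M$.

*Proof.* Fix $e$. Put $q(x)=\psi_y/\psi_x$ and $Z=\{x:q(x)<1/M\}$. Call a move *near* if it shares a qubit with $e$, and *far* otherwise. A far move, in either direction, acts on $x$ and $y$ alike. It takes $(x,y)$ to another edge $(x',y')$ of $e$.

Multiply the eigenvalue equation at $y$ by $\psi_x$, and subtract $\psi_y$ times the equation at $x$. Among the near moves at $y$, keep only the move $e$ back to $x$. Writing $t$ for the weight of each move, we get
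$$(W_y-W_x)\psi_x\psi_y\ge t_e\rho_x-\psi_y\sum_{\text{near }x\to z}t\,\psi_z+\sum_{\text{far }x\to x'}t\,\psi_x\psi_{x'}\bigl(q(x')-q(x)\bigr).$$
Sum over $x\in Z$. In the last sum, pairs inside $Z$ cancel and pairs leaving $Z$ are nonnegative.

There are at most $C$ near moves, $|W_y-W_x|\le C$, and $\psi_y<\psi_x/M$ on $Z$. Cauchy–Schwarz gives $t_e\rho(Z)\le C/M$. Exchange $\alpha_e$ and $\beta_e$ for the other steep edges, and sum over $e$. ∎

Next, partition the lattice into cubes of side $R$. By averaging over translates, choose the partition so that at most $Cn/R$ terms of $H$ cross between cubes. Let $\rho_B$ be the marginal of $\rho$ on a cube $B$.

For a move inside $B$, set $\varepsilon_e(x)=1$ if $\rho_B(x_B)\ge\rho_B(y_B)$, and $\varepsilon_e(x)=-1$ otherwise. For a crossing move, set $\varepsilon_e=0$. Call an edge *misread* if its move is crossing or if $\varepsilon_e(x)(\rho_x-\rho_y)<0$.

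**Lemma 10.** $[\![\,|\rho_x-\rho_y|\,\mathbf 1_{\rm misread}]\!]\le Cn/\sqrt R$.

*Proof.* Use the trial state $\phi=\bigotimes_B\sqrt{\rho_B}$. Taking square roots of marginals lowers the kinetic energy, as in the Hoffmann-Ostenhof inequality [19].

Explicitly, let $e$ lie inside $B$. For each configuration $u$ of $B$ showing $\alpha_e$, consider the vectors $a_u=\psi(u,\cdot)$ and $b_u=\psi(\sigma_eu,\cdot)$. Then
$$D_e:=\langle\phi|\sigma_e|\phi\rangle-\langle\psi|\sigma_e|\psi\rangle=\sum_u\bigl(\|a_u\|\|b_u\|-\langle a_u,b_u\rangle\bigr)\ge0.$$
Diagonal terms inside cubes have the same expectation in both states. Hence $\langle\phi|H|\phi\rangle\ge E_0$ implies
$$\sum_{e\text{ not crossing}}t_eD_e\le Cn/R. \tag{7}$$

Fix $u$ and suppose $\|a_u\|\ge\|b_u\|>0$. The opposite ordering is symmetric, and if one vector vanishes then both do. Drop the subscript, and let $a'=(\|b\|/\|a\|)a$, so that $a'\le a$ entrywise. The misread edges contribute
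$$\sum(b^2-a^2)_+\le\sum(b^2-a'^2)_+\le2\|b\|\,\|b-a'\|\le2\|b\|\sqrt{2\bigl(\|a\|\|b\|-\langle a,b\rangle\bigr)}.$$
Summing over $u$ gives at most $2\sqrt{2D_e}$. By Cauchy–Schwarz and (7), the weighted sum over these moves is at most $Cn/\sqrt R$. Crossing moves add at most $Cn/R$. ∎

Regard $\varepsilon_e$ as a diagonal operator on its cube, equal to zero off the pattern $\alpha_e$. Define the real antisymmetric current
$$\mathcal J=\sum_et_e(\sigma_e\varepsilon_e-\varepsilon_e\sigma_e^\dagger).$$
For real $f$,
$$\langle f\psi|\mathcal J|\psi\rangle=[\![\varepsilon_e(x)\psi_x\psi_y(f_y-f_x)]\!]. \tag{8}$$

**Lemma 11.** $\|\mathcal J\psi\|\le C_R\sqrt n$.

*Proof.* This is a sum-rule argument of the kind used in [20]. Write $\mathcal J\psi=f\psi$, which is possible because the support is closed under moves. By (8), Cauchy–Schwarz and (6),
$$\|\mathcal J\psi\|^2\le\sqrt{Cn}\,\langle\mathcal J\psi|H-E_0|\mathcal J\psi\rangle^{1/2}.$$
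The expectation on the right equals $-\frac12\langle\psi|[\mathcal J,[H,\mathcal J]]|\psi\rangle$. Both operators are sums of bounded terms of bounded range, so the double commutator has norm at most $C_Rn$. ∎

**Proof of part 1.** Let $\mathcal I$ have centre $m$ and length $w\ge2+4\ln M$. Let $f$ be $S-m$ truncated to $[-w,w]$.

On an edge that is not misread, $\varepsilon_e(x)(f_y-f_x)=|f_y-f_x|$. On every edge, the inequality between geometric and logarithmic means gives
$$\psi_x\psi_y|f_x-f_y|\le\psi_x\psi_y|S_x-S_y|\le|\rho_x-\rho_y|.$$
Thus (8) and Lemmas 10 and 11 imply
$$[\![\psi_x\psi_y|f_x-f_y|]\!]\le C_Rw\sqrt n+Cn/\sqrt R. \tag{9}$$

Let $\chi_x=\max\{0,1-\operatorname{dist}(S_x,\mathcal I)\}$. Apply non-flatness to $\chi\psi$ and use (6):
$$\eta n\,\rho(S\in\mathcal I)\le[\![\psi_x\psi_y(\chi_x-\chi_y)^2+(\chi_x\psi_x-\chi_y\psi_y)^2]\!].$$
Steep edges contribute at most $Cn/M$, by Lemma 9. Edges with $\chi_x=\chi_y=0$ contribute nothing.

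On each remaining edge, $|S_x-S_y|\le2\ln M$ and both values lie within $w$ of $m$. Hence $|f_x-f_y|=|S_x-S_y|$. We also have $(\chi_x-\chi_y)^2\le|S_x-S_y|$ and $(\psi_x-\psi_y)^2\le C_M\psi_x\psi_y|S_x-S_y|$. The summand is therefore at most $C_M\psi_x\psi_y|f_x-f_y|$. By (9),
$$\eta\,\rho(S\in\mathcal I)\le\frac CM+\frac{C_M}{\sqrt R}+C_{M,R}\frac w{\sqrt n}.$$
Choose $M$, then $R$, then $c=w/\sqrt n$, so that each term is at most $\eta\delta/3$. The condition on $w$ holds for large $n$.

**Proof of part 2.** Let $m$ and $v^2=V(\varphi)$ be the mean and variance of $-\ln|\varphi_x|^2$ under $|\varphi|^2$. Start from $\sum_x|\varphi_x|\psi_x\ge\gamma$ and discard three sets of configurations:

- Those with $\bigl|-\ln|\varphi_x|^2-m\bigr|>2v/\gamma$ contribute at most $\gamma/2$, by Chebyshev's inequality and Cauchy–Schwarz.
- Those with $\psi_x\le\frac\gamma8|\varphi_x|$ contribute at most $\gamma/8$.
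- Those with $|\varphi_x|\le\frac\gamma8\psi_x$ contribute at most $\gamma/8$.

The remaining set has $\rho$-mass at least $\gamma^2/16$. On it, $S$ lies in an interval of length $4v/\gamma+4\ln(8/\gamma)$. Part 1 with $\delta=\gamma^2/17$ forces this length to exceed $c\sqrt n$. Hence $v^2=\Omega(n)$. ∎

### D. The proof of Proposition 8

Here $n$ counts sites. The Hubbard chain has two qubits per site, which changes only constants.

**A criterion.** Let $H^{(m)}$ and $L^{(m)}$ consist of the terms inside a block of $m$ sites. The kernel of $L^{(m)}$ is spanned by the uniform superpositions over the connected components of the move graph. The compression of $H^{(m)}$ to this kernel is diagonal in that basis.

Suppose that, for some $e_*$ and $\theta>0$:

- each of these superpositions has energy at least $e_*m-O(1)$;
- $E_0\le(e_*-\theta)n+O(1)$.

As $\lambda\to\infty$, the least eigenvalue of $H^{(m)}+\lambda L^{(m)}$ tends to that of the compression. Cut the chain into blocks. The omitted terms of $L$ are nonnegative, and the omitted terms of $H$ have total norm $O(n/m+m)$.

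Choosing $m$ large and then $\lambda\ge1$ large gives $H+\lambda L\ge(e_*-\theta/3)n$ for large $n$. Therefore
$$H-E_0+L\ge\lambda^{-1}(H-E_0+\lambda L)\ge\frac{\theta n}{2\lambda}.$$
It remains to check the two conditions for each model.

**TFIM.** Conjugation by $\prod_jZ_j$ gives $J\sum Z_jZ_{j+1}-D\sum X_j$. There is one component, and $e_*=-D$. A product of two-site ground states has energy density $-\frac12\sqrt{J^2+4D^2}<-D$.

**Transformed TFIM.** Conjugation by $Z$ on even sites gives $-J\sum X_jX_{j+1}+D\sum Z_j$. The components are the two parity classes, and $e_*=-J$. A product state with $\langle X\rangle=\cos a$ and $\langle Z\rangle=-\sin a$ has energy density $-J\cos^2a-D\sin a$. This is below $-J$ for small $a>0$.

**XXZ chain.** The same conjugation gives
$$H=L-J(n-1)+(J-D)\sum Z_jZ_{j+1},$$
where $L=J\sum(I-X_jX_{j+1}-Y_jY_{j+1}-Z_jZ_{j+1})$. The components have fixed Hamming weight. Their uniform superpositions satisfy $\langle Z_jZ_{j+1}\rangle\ge-1/(m-1)$, so we may take $e_*=-J$.

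A product of dimers $\cos a\,|{+}{+}\rangle-\sin a\,|{-}{-}\rangle$ has energy density
$$-J+\tfrac12\bigl(J\sin^22a-(J-D)\sin2a\bigr),$$
which is below $-J$ for small $a>0$.

**Hubbard chain.** Order all spin-up modes before all spin-down modes. The Jordan–Wigner transformation then gives the form (3) on a ladder, with interaction $U\sum n_{j\uparrow}n_{j\downarrow}$. A component has fixed densities $(u,v)$ of the two species. Its uniform superposition has energy $m\,e(u,v)$, where
$$e(u,v)=-2t\,u(1-u)-2t\,v(1-v)+Uuv .$$
Let $e_*$ be the minimum over $[0,1]^2$. It is at most $-t/2$, so it is not attained at a corner.

At a minimizer, take a plane-wave Fermi sea for each species. The energy density is
$$-\frac{2t}\pi(\sin\pi u+\sin\pi v)+Uuv+O(1/n).$$
Since $\sin\pi u>\pi u(1-u)$ for $0<u<1$, its limit is strictly below $e_*$. ∎
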